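# How Much Must Pre-processing Magnify the Error of g-Leakage Estimation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Romanelli, Chatzikokolakis, Palamidessi and Piantanida estimate the $g$-vulnerability of a black-box system by pre-processing it into one classification problem. Their reduction multiplies the classifier's excess error by a factor that can be exponential in the number $n$ of secrets. We determine how far this can be improved.

Our reductions may call a learner many times, each time choosing a distribution on the secrets and a rule for labelling the runs. The learner guarantees only an additive excess error $\eta$. The numbers of calls and of additional runs may not depend on the set of observables. For the uniform prior, large $n$, $\eta\ge n^{-1/10}$ and the worst gain function with values in $[0,1]$, the optimal estimation error is

$$\Theta\big(\min\{1,\sqrt{\eta\log n}\}\big)$$

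with channel pre-processing, and

$$\Theta\big(\min\{1,\eta\log n/\log\log n\}\big)$$

when the labels may also depend on the observable. The upper bounds come from a vote among classifiers trained under random priors. The lower bounds hold for adaptive reductions with any number of classes. For other priors, the upper bounds extend in terms of Shannon entropy and the lower bounds in terms of min-entropy.

**Keywords:** $g$-vulnerability estimation; learning reductions; lower bounds.

## 1 Introduction

An analyst who cannot inspect a system must measure its leakage by running it. When there are many observables, counting frequencies takes too many runs. Cherubin et al. [8] proposed to train a classifier instead, and to use its accuracy as an estimate of the Bayes vulnerability.

Romanelli et al. [18] extended this idea to the $g$-vulnerability [2], where a guess $w$ earns $g(w,x)$ if the secret is $x$. They transform the data, or the input of the channel, so that the Bayes classifier of the new problem is an optimal strategy for $g$. The reduction can then be combined with a learning algorithm that knows nothing about $g$.

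This comes at a price, which they call *magnification*. A classifier whose accuracy is within $\eta$ of the optimum gives a strategy whose gain is within $\beta\eta$ of the optimum, where

$$\beta=\sum_{w,x}\pi_x\,g(w,x)$$

and $\pi$ is the prior. Relative errors are preserved, as [18] points out, but an additive guarantee for the learner is informative only when $\eta<1/\beta$. For an adversary with $\ell$ tries among $n$ secrets, $\beta=\binom{n-1}{\ell-1}$.

We ask how much of this price is unavoidable. We show that the dependence on $g$ can be moved entirely into the number of classifiers, which needs to grow only logarithmically with the number of guesses. What remains is a dependence on the entropy of the secret, and we prove that it cannot be removed.

| Reduction | Estimation error |
|---|---|
| One pre-processing, as in [18] | $O((1+\beta)\eta)$ |
| Best reduction that keeps the prior | $\Theta(1)$ |
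| Best reduction by channel pre-processing | $\Theta(\min\{1,\sqrt{\eta\log n}\})$ |
| Best reduction by general pre-processing | $\Theta(\min\{1,\eta\log n/\log\log n\})$ |

*Table 1. Errors in the model of Section 3.1, for the uniform prior, large $n$ and $n^{-1/10}\le\eta\le1$. The last three rows are for the worst gain function with values in $[0,1]$.*

### 1.1 Our contribution

- We prove the lower bounds of Table 1, and extend them to every prior of large min-entropy (Theorem 1). The hard systems have likelihoods spread over many scales, which hide a leak from each classification problem the analyst poses.
- We give matching reductions (Theorems 4 and 5). They work for every prior, every $\eta\in(0,1]$ and every gain function with values in $[0,1]$, with $\log n$ replaced by $H(\pi)+\ln(1/\eta)+2$.
- We show that one call cannot do the same. For an adversary with $n/2$ tries and the uniform prior, learning a strategy within $1/4$ of the optimum from one call requires $\eta\le 2e^{-n/32}$ (Theorem 3). With $O(n)$ calls, $\eta$ of order $1/\log n$ suffices.

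### 1.2 Related work

The closest work is [18]. A related identity between $g$-leakage and min-entropy leakage is due to Bordenabe and Smith [6]. Lower bounds on the number of samples are known for leakage and Bayes error estimation [7, 12]. They address a different question from ours, in which the learner bears the cost of generalizing over observables.

Learning a strategy for $g$ is cost-sensitive classification, and our error measure follows the theory of regret reductions [3]. Replicating examples according to their gains appears in [1]. The filter tree [4, Theorem 4] reduces the problem to binary classification with regret ratio $|\mathcal W|/2$, where $\mathcal W$ is the set of guesses. Output codes [14] give square-root bounds involving the sum of the costs. For general gain functions these guarantees grow polynomially with $|\mathcal W|$. We know of no earlier bound in terms of the entropy of the prior, or of a matching lower bound.

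Several of our tools are borrowed. Class probabilities are recovered from reweighted classifiers in [15, 19]. Sampling by maximizing randomly perturbed scores is the Gumbel-max method [10, 17], whose point-process form appears in [16]. Random hashing is used in a similar spirit in [9]. What we add is an analysis for a maximizer with additive classification error, and an estimator based on the winning margin that makes the error linear in $\eta$. Our lower bounds hide a correlation with one of many sign patterns, as in statistical query lower bounds [5]. An analyst who can concentrate the input on a few secrets defeats that device on its own, which is why we need many scales.

## 2 Preliminaries

The sets $\mathcal X$ of secrets, $\mathcal Y$ of observables and $\mathcal W$ of guesses are finite. The prior $\pi$ is known and has full support. The gain function $g:\mathcal W\times\mathcal X\to[0,1]$ is known, and the channel $C=(C_{xy})$ is unknown. Logarithms are natural, and

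$$H(\pi)=\sum_x\pi_x\ln\frac1{\pi_x},\qquad H_\infty(\pi)=\min_x\ln\frac1{\pi_x}.$$

We write $\mathbb E_y$ for the mean over the output of $C$ on input $\pi$, and $p_y$ for the posterior given $y$. Let $G(w,y)=\sum_x g(w,x)p_y(x)$. The gain of a *strategy* $f:\mathcal Y\to\mathcal W$ and the $g$-vulnerability are

$$V(f)=\mathbb E_y\,G(f(y),y),\qquad V_g=V_g(\pi,C)=\max_f V(f).$$

Once $f$ is fixed, a validation set of $\lceil\eta^{-2}\rceil$ fresh runs estimates $V(f)$ with mean absolute error at most $\eta/2$. For upper bounds it therefore suffices to learn a good strategy.

## 3 Reductions by pre-processing: lower bounds

### 3.1 Main definitions

A *pre-processing* is a pair $(\tau,Q)$. It draws a secret $x\sim\tau$, runs the system to obtain $y$, and draws a label $z\sim Q(\cdot\mid x,y)$ from a finite set $\mathcal Z$. The resulting problem is to predict $z$ from $y$ under the distribution

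$$P(z,y)=\sum_x\tau_x\,C_{xy}\,Q(z\mid x,y).$$

The *excess error* of a classifier $h:\mathcal Y\to\mathcal Z$ is

$$\sum_y\Big(\max_zP(z,y)-P(h(y),y)\Big).$$

We distinguish two special cases.

- In a *channel pre-processing*, $Q$ does not depend on $y$. By Bayes' rule, these are exactly the problems obtained by putting a prior on $\mathcal Z$ and replacing $C$ by $RC$, for a channel $R$ from $\mathcal Z$ to $\mathcal X$.
- In a *passive pre-processing*, $\tau=\pi$. It only relabels runs, which may come from a third party.

The two methods of [18] target the same distribution, namely the channel pre-processing with $\mathcal Z=\mathcal W$ and $\tau_xQ(w\mid x)=\pi_xg(w,x)/\beta$.

An *$\eta$-learner* answers each pre-processing with some classifier of excess error at most $\eta$. Its choice may depend on $C$ and on the earlier interaction.

A *reduction* is a randomized procedure that makes at most $T$ calls to the learner and at most $m$ direct runs of the system, on secrets of its choice. It may interleave these adaptively and may inspect the returned classifiers in full. It outputs a number $\widehat V$. The budgets $T$ and $m$ may depend arbitrarily on $\pi,g,\eta$, but not on $\mathcal Y$. Without this restriction the reduction could ignore the learner and count frequencies.

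The *error* of a reduction is the supremum of $\mathbb E|\widehat V-V_g|$ over all $\mathcal Y$, $C$ and $\eta$-learners. We set

$$\mathcal E(\pi,\eta)=\sup_g\ \inf_{\text{reductions}}\ \text{error}.$$

The quantities $\mathcal E_{\rm ch}$ and $\mathcal E_{\rm pas}$ are defined likewise, allowing only channel or only passive pre-processings.

**Remark.** Discarding runs is covered if the excess error is counted per run of the system, because a discarded run can be given a uniformly random label. The model does not cover a learner that promises error $\eta$ conditionally on a rare set of observables. It also does not cover learners that return probabilities, or that are given features other than $y$.

### 3.2 Bounds on the estimation error

**Theorem 1 (Lower bounds).** *There are absolute constants $c,H_0>0$ such that the following holds for every prior with $H_\infty=H_\infty(\pi)\ge H_0$. If $e^{-H_\infty/10}\le\eta\le1$, then*

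$$\mathcal E_{\rm ch}(\pi,\eta)\ge c\min\Big\{1,\sqrt{\eta H_\infty}\Big\},\qquad
\mathcal E(\pi,\eta)\ge c\min\Big\{1,\frac{\eta H_\infty}{\ln H_\infty}\Big\}.$$

*If $8e^{-H_\infty/2}\le\eta\le1$, then $\mathcal E_{\rm pas}(\pi,\eta)\ge1/16$.*

The construction is in Section 5 and the proof is in Appendix C. Combining Theorem 1 with Theorems 4 and 5 below, and with the trivial bound $1$, gives the optimal rates.

**Corollary 2 (Optimal error).** *Let $\pi$ be uniform on $n$ secrets, with $n$ sufficiently large, and let $n^{-1/10}\le\eta\le1$. Then*

$$\mathcal E_{\rm ch}(\pi,\eta)=\Theta\Big(\min\big\{1,\sqrt{\eta\ln n}\big\}\Big),\qquad
\mathcal E(\pi,\eta)=\Theta\Big(\min\Big\{1,\frac{\eta\ln n}{\ln\ln n}\Big\}\Big).$$

In the range of Theorem 1, the bounds also match for any family of priors with $H(\pi)=O(H_\infty(\pi))$. Long strings of independent bits with a fixed bias are an example.

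### 3.3 Number of calls

The method of [18] makes one call and produces a strategy. Every such method needs an exponentially accurate learner in the worst case.

**Theorem 3.** *Let $\pi$ be uniform on an even number $n$ of secrets. Let $\mathcal W$ consist of the subsets of size $n/2$, with $g(w,x)=\mathbf 1[x\in w]$, and let $0<\eta\le1$. Suppose a reduction with $T$ calls outputs a strategy $f$ such that $V_g-\mathbb E V(f)\le1/4$ for every channel and every $\eta$-learner. Then*

$$T\ln(2/\eta)\ge n/32.$$

The proof is in Appendix C.5. Unlike Theorem 1, this result concerns reductions that output a strategy.

## 4 From g-vulnerability to Bayes classification via random priors

Throughout this section $\pi$ and $g$ are as in Section 2, $0<\eta\le1$, and

$$\Lambda=H(\pi)+\ln(1/\eta)+2.$$

### 4.1 Voting

Divide each $\pi_x$ by an independent exponential variable and normalize. Under this random prior, the Bayes classifier evaluated at $y$ is an exact sample from the original posterior $p_y$. We let several such classifiers vote.

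> **Algorithm 1.** For $i=1,\dots,K$:
>
> 1. Draw independent $E_x\sim\mathrm{Exp}(1)$ and set $\tau_x\propto\pi_x/E_x$.
> 2. Call the learner with input distribution $\tau$ and label $z=x$. Let $h_i$ be the answer.
>
> Output $f(y)\in\arg\max_w\sum_i g(w,h_i(y))$.

The calls are non-adaptive channel pre-processings. They do not involve $g$, so the same classifiers can be reused for different adversaries.

**Theorem 4 (Error of voting).** *With $K=\lceil2\ln(2|\mathcal W|)/(\eta\Lambda)\rceil$, for every channel and every $\eta$-learner, Algorithm 1 satisfies*

$$V_g-\mathbb E V(f)\le9\sqrt{\eta\Lambda}.$$

### 4.2 Voting with margins

The square root arises from near ties. When two secrets have almost equal scores, the learner can return the wrong one at little cost, and a whole vote changes. We therefore weight each vote by its winning margin. Each secret is entered twice, which makes the margin independent of the identity of the winner and keeps the ideal vote unbiased.

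> **Algorithm 2.** Repeat $K$ times:
>
> 1. Draw independent $E_x,E'_x\sim\mathrm{Exp}(1)$. Set $a_{x,1}=1/E_x$ and $a_{x,2}=1/(E_x+E'_x)$. The label $(x,j)$ has the unknown score $v_{x,j}(y)=a_{x,j}p_y(x)$.
> 2. With one call (Lemma 6), obtain a label $z_1(y)$ of nearly maximal score.
> 3. Let $v'(y)$ be $v(y)$ with the entry $z_1(y)$ set to zero. With one more call, obtain a label $z_2(y)$ of nearly maximal score in $v'(y)$.
> 4. With binary calls (Lemma 9), obtain estimates $\hat\nu_1(y)$ of $\min\{v_{z_1}(y),\Lambda\}$ and $\hat\nu_2(y)$ of $\min\{v'_{z_2}(y),\Lambda\}$.
> 5. Give each guess $w$ the vote $(\hat\nu_1(y)-\hat\nu_2(y))_+\,g(w,x_1(y))$, where $x_1(y)$ is the secret in the label $z_1(y)$.
>
> Output a guess $f(y)$ with the largest total vote.

**Theorem 5 (Error of voting with margins).** *With $K=\lceil2\eta^{-2}\ln(2|\mathcal W|)\rceil$, Algorithm 2 makes $O(\eta^{-4}\ln(2|\mathcal W|))$ calls. For every channel and every $\eta$-learner it satisfies*

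$$V_g-\mathbb E V(f)\le96\,\frac{\eta\Lambda}{\ln\Lambda}.$$

Both theorems are proved in Appendix B.

### 4.3 Comparison of the methods

Algorithm 1 can be run in parallel and makes $O(\log(2|\mathcal W|))$ calls at constant accuracy. Algorithm 2 has the better asymptotic error, but it is adaptive and its labels depend on $y$. Both require control of the input, which by Theorem 1 cannot be dispensed with. As written, both take time at least linear in $|\mathcal X|$ to draw their weights.

Our guarantees are relative to $\eta$. How many samples a particular learner needs to reach that accuracy depends on the problem it is given, and we make no claim about it.

## 5 Systems that are hard for pre-processing

### 5.1 The gain function

Appendix C.4 reduces Theorem 1 to the case where $\mathcal X$ is the field with $n=2^d$ elements and $\pi_x\le2/n$ for all $x$. We assume this here.

Fix $2\le k\le n$. For a polynomial $w$ of degree less than $k$, put $\sigma^w_x=(-1)^{\operatorname{Tr}w(x)}$, where $\operatorname{Tr}$ is the trace onto $\mathbb F_2$. For uniformly random $w$ these signs are uniform and $k$-wise independent, by interpolation [13]. Define

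$$\mathcal W=\Big\{w:\Big|\sum_x\pi_x\sigma^w_x\Big|\le\frac2{\sqrt n}\Big\},\qquad g(w,x)=\frac{1+\sigma_x^w}{2}.$$

Since $\sum_x\pi_x^2\le2/n$, Chebyshev's inequality shows that $\mathcal W$ contains at least half of the polynomials. Adding a constant of trace one negates $\sigma^w$. Hence the law of $\sigma^w$ is symmetric, whether $w$ is uniform on all polynomials or on $\mathcal W$.

For $k=2$, $n>4$ and the uniform prior, this adversary wins by naming any one nontrivial parity of the secret together with its value.

### 5.2 The channels

Let $\xi=(\xi_x)_x$ have i.i.d., nonnegative, finitely valued entries of mean one, and let $\mu$ be its law. An observable is a triple $y=(\xi,u,b)$, with a *tag* $u\in\{1,\dots,N\}$ and a bit $b\in\{\pm1\}$. For $0<\varepsilon\le1$ and $s\in\mathcal W^N$, define

$$C^0_{xy}=\frac{\mu(\xi)\,\xi_x}{2N},\qquad
C^s_{xy}=\frac{\mu(\xi)\,\xi_x}{2N}\big(1+\varepsilon b\,\sigma_x^{s_u}\big).$$

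The rows sum to one. In $C^0$ the bit is noise. In $C^s$ it leaks a property of the secret selected by the tag. Guessing the sign pattern $b\sigma^{s_u}$ shows that

$$V_g(\pi,C^s)\ge\frac{1+\varepsilon}2,\qquad\text{whereas}\qquad
V_g(\pi,C^0)=\frac12+\frac12\,\mathbb E_{\xi\sim\mu}\max_{w\in\mathcal W}\sum_x\pi_x\xi_x\sigma_x^w.\tag{1}$$

Against passive reductions we take $\xi_x\equiv1$. Otherwise we choose a large integer $J$ and set

$$\mathbb P(\xi_x=j)=\frac1{Lj^2}\quad(J<j\le J^2,\ j\text{ an integer}),\qquad L=\sum_{J<j\le J^2}\frac1j,\tag{2}$$

with the remaining mass at zero. Then $\mathbb E\xi_x=1$ and $\ln J-1\le L\le\ln J$.

Intuitively, a call that spreads its input over many secrets averages the signs out. A call that concentrates on a few secrets compares likelihoods spread over about $L$ scales, and these are rarely close enough for the signs to matter. The proof handles all mixtures of these two cases at once.

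## 6 Conclusion and future work

The magnification in [18] can be replaced by a factor that does not depend on the gain function, at the cost of training several classifiers. In our model, for uniform priors on many secrets and $\eta\ge n^{-1/10}$, we have determined the best worst-case error up to constants.

The constants are not optimized, the lower bounds are asymptotic, and we have not evaluated the algorithms experimentally. The optimal error remains open for much smaller $\eta$, and for priors whose Shannon entropy is far larger than their min-entropy.

## References

[1] N. Abe, B. Zadrozny, J. Langford. An iterative method for multi-class cost-sensitive learning. KDD 2004.

[2] M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, G. Smith. Measuring information leakage using generalized gain functions. CSF 2012.

[3] A. Beygelzimer, H. Daumé III, J. Langford, P. Mineiro. Learning reductions that really work. arXiv:1502.02704.

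[4] A. Beygelzimer, J. Langford, P. Ravikumar. Error-correcting tournaments. ALT 2009. arXiv:0902.3176.

[5] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.

[6] N. E. Bordenabe, G. Smith. Correlated secrets in quantitative information flow. CSF 2016.

[7] M. Boreale, M. Paolini. On formally bounding information leakage by statistical estimation. ISC 2014.

[8] G. Cherubin, K. Chatzikokolakis, C. Palamidessi. F-BLEAU: Fast black-box leakage estimation. IEEE S&P 2019. arXiv:1902.01350.

[9] S. Ermon, C. Gomes, A. Sabharwal, B. Selman. Taming the curse of dimensionality: Discrete integration by hashing and optimization. ICML 2013.

[10] T. Hazan, T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. ICML 2012.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA 58, 1963.

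[12] J. Jiao, Y. Han, I. Fischer-Hwang, T. Weissman. Estimating the fundamental limits is easier than achieving the fundamental limits. arXiv:1707.01203.

[13] A. Joffe. On a set of almost deterministic $k$-independent random variables. Annals of Probability 2, 1974.

[14] J. Langford, A. Beygelzimer. Sensitive error correcting output codes. COLT 2005.

[15] J. Langford, B. Zadrozny. Estimating class membership probabilities using classifier learners. AISTATS 2005.

[16] C. J. Maddison, D. Tarlow, T. Minka. A* sampling. NIPS 2014.

[17] G. Papandreou, A. Yuille. Perturb-and-MAP random fields. ICCV 2011.

[18] M. Romanelli, K. Chatzikokolakis, C. Palamidessi, P. Piantanida. Estimating g-leakage via machine learning. CCS 2020. arXiv:2005.04399.

[19] Y. Wu, H. H. Zhang, Y. Liu. Robust model-free multiclass probability estimation. JASA 105, 2010.

## Appendix A. Auxiliary results

A random variable $Z$ has *variance proxy* $s^2$ if $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. We use the following standard facts, the first two from [11].

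- A variable confined to an interval of length $B$ has proxy $B^2/4$.
- A sum of $j$ draws without replacement from a population of signs has proxy $j$.
- Proxies add over independent sums. By Cauchy–Schwarz, the sum of any two variables of proxy $s^2$ has proxy $4s^2$.
- Proxy $s^2$ implies $\mathbb P(Z-\mathbb EZ\ge t)\le e^{-t^2/(2s^2)}$. The maximum of $M$ centred variables of proxy $s^2$ has mean at most $s\sqrt{2\ln M}$.

The first lemma is the reweighting identity of [18], with weights allowed to depend on $y$.

**Lemma 6 (Weighted call).** *Let $A(z,x,y)\ge0$ and $c_x>0$ be known, with $\sum_zA(z,x,y)\le c_x$. Put $S_z(y)=\sum_xA(z,x,y)p_y(x)$ and $\bar c=\sum_x\pi_xc_x$. One call yields $h$ with*

$$\mathbb E_y\big[\max_zS_z(y)-S_{h(y)}(y)\big]\le\bar c\,\eta.$$

*Proof.* Take $\tau_x=\pi_xc_x/\bar c$. Give label $z$ probability $A(z,x,y)/c_x$, and spread the remaining probability uniformly over the labels. Then $P(z,y)$ equals $S_z(y)\sum_x\pi_xC_{xy}/\bar c$ plus a term that does not depend on $z$. So the excess error is the left-hand side divided by $\bar c$. ∎

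**Lemma 7 (Votes).** *Let $\omega_1,\dots,\omega_K$ be i.i.d., and let $U(\omega;w,y)\in[0,B]$ satisfy $\mathbb E_\omega U(\omega;w,y)=G(w,y)$. Let $\widehat U_i$ be any random functions with*

$$\mathbb E\,\mathbb E_y\max_w|\widehat U_i(w,y)-U(\omega_i;w,y)|\le\delta.$$

*If $f(y)$ maximizes $\sum_i\widehat U_i(w,y)$ over $w$, then*

$$V_g-\mathbb EV(f)\le2\delta+B\sqrt{2\ln(2|\mathcal W|)/K}.$$

*Proof.* The loss of $f$ at $y$ is at most $2\max_w|K^{-1}\sum_i\widehat U_i(w,y)-G(w,y)|$. Replacing $\widehat U_i$ by $U(\omega_i;\cdot)$ changes the mean of this bound by at most $2\delta$. What remains is twice a maximum of $2|\mathcal W|$ centred variables of proxy $B^2/(4K)$. ∎

**Lemma 8 (Random scores).** *Draw $a_{x,j}$ as in Algorithm 2, and let $\alpha=\sum_x\pi_xa_{x,1}$. Fix a distribution $p$ on $\mathcal X$. Let $v^{(1)}>v^{(2)}$ be the two largest of the numbers $a_{x,j}p(x)$, and let $(x^*,1)$ be the label of the largest.*

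1. *The secret $x^*$ has law $p$ and is independent of $(v^{(1)},v^{(2)})$.*
2. *For $t>0$, $\mathbb P(v^{(1)}-v^{(2)}\le t)\le2t$.*
3. *The margin $\gamma=\min\{v^{(1)},\Lambda\}-\min\{v^{(2)},\Lambda\}$ has mean $\kappa:=\int_0^\Lambda t^{-1}e^{-1/t}\,dt\ge e^{-1}\ln\Lambda$.*
4. *The event $\mathcal G=\{E_x\ge\eta\pi_x\text{ for all }x\}$ satisfies $\mathbb P(\mathcal G^c)\le\eta$ and $\mathbb E[\alpha\mathbf 1_{\mathcal G}]\le\Lambda$.*

*Proof.* For $p(x)>0$, the reciprocals of the two scores of $x$ are the first two arrivals of a Poisson process of rate $p(x)$. These processes are independent. Their superposition has rate one, and its arrivals carry i.i.d. marks of law $p$, independent of the arrival times. Its first two arrival times are $\Gamma_1=1/v^{(1)}$ and $\Gamma_2=1/v^{(2)}$. This proves (1).

Given $\Gamma_2=s$, the time $\Gamma_1$ is uniform on $(0,s)$. The event in (2) is $\Gamma_1\ge s/(1+ts)$, which has conditional probability at most $ts$. Now use $\mathbb E\Gamma_2=2$.

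For (3), write $\mathbb E\gamma=\int_0^\Lambda\mathbb P(v^{(2)}\le t<v^{(1)})\,dt$. The integrand is the probability of exactly one arrival before time $1/t$, which is $t^{-1}e^{-1/t}$. Restricting to $t\ge1$ gives the lower bound.

For (4), a union bound gives $\mathbb P(\mathcal G^c)\le\sum_x\eta\pi_x=\eta$. Since $\mathbb P(a_{x,1}>t)\le\min\{1,1/t\}$,

$$\mathbb E[a_{x,1}\mathbf 1_{\mathcal G}]\le\mathbb E\min\Big\{a_{x,1},\frac1{\eta\pi_x}\Big\}\le1+\ln\frac1{\eta\pi_x}.$$

Average this over $x\sim\pi$. ∎

**Lemma 9 (Measuring a score).** *Let $0\le\phi(x,y)\le c_x$ be known. Put $\nu(y)=\sum_x\phi(x,y)p_y(x)$ and $\bar c=\sum_x\pi_xc_x$. Then $M=\lceil\eta^{-2}\rceil$ binary calls yield $\hat\nu:\mathcal Y\to[0,\Lambda]$ with*

$$\mathbb E_y\big|\hat\nu-\min\{\nu,\Lambda\}\big|\le3\eta(\bar c+\Lambda).$$

*Proof.* We run projected subgradient descent at all observables simultaneously. Let $\bar\nu=\min\{\nu,\Lambda\}$ and $q_1=0$. At step $i$, apply Lemma 6 with labels $\pm1$, weights $A(1,x,y)=\phi(x,y)$ and $A(-1,x,y)=q_i(y)$, and bounds $c_x+\Lambda$. The answer $h_i$ satisfies

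$$\mathbb E_y\big[|\nu-q_i|-h_i\cdot(\nu-q_i)\big]\le2\eta(\bar c+\Lambda).$$

The same holds with $\bar\nu$ in place of $\nu$, because $q_i\in[0,\Lambda]$ and so $\bar\nu-q_i$ lies between $0$ and $\nu-q_i$.

Let $q_{i+1}$ be $q_i+\eta\Lambda h_i$, clipped to $[0,\Lambda]$. Then

$$(q_{i+1}-\bar\nu)^2\le(q_i-\bar\nu)^2-2\eta\Lambda\,h_i\cdot(\bar\nu-q_i)+\eta^2\Lambda^2.$$

Summing over $i$ gives

$$\frac1M\sum_{i\le M}h_i\cdot(\bar\nu-q_i)\le\frac{\Lambda}{2\eta M}+\frac{\eta\Lambda}2\le\eta\Lambda.$$

Hence $M^{-1}\sum_i\mathbb E_y|\bar\nu-q_i|\le3\eta(\bar c+\Lambda)$. Take $\hat\nu=M^{-1}\sum_iq_i$. ∎

## Appendix B. Proofs for the reductions

In this appendix $x^*,v^{(1)},v^{(2)},\gamma$ are those of Lemma 8 for $p=p_y$. The seed $\omega$ of a repetition consists of its exponential variables.

### B.1 Proof of Theorem 4

The call in Algorithm 1 is that of Lemma 6 with $A(z,x,y)=a_{x,1}\mathbf 1[z=x]$ and $c_x=a_{x,1}$. So $r(y)=v^{(1)}-v_{h(y),1}$ satisfies $\mathbb E_yr\le\alpha\eta$.

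If $h(y)\ne x^*$, then $r(y)\ge v^{(1)}-v^{(2)}$. By Lemma 8 and Markov's inequality, for a random observable $y$ and any $t>0$,

$$\mathbb P(h(y)\ne x^*)\le\mathbb P(\mathcal G^c)+\mathbb P(v^{(1)}-v^{(2)}\le t)+\frac{\mathbb E[r\mathbf 1_{\mathcal G}]}t\le\eta+2t+\frac{\eta\Lambda}t.$$

For $t=\sqrt{\eta\Lambda}$ this is at most $4\sqrt{\eta\Lambda}$.

Apply Lemma 7 with $U=g(w,x^*)$, $\widehat U=g(w,h(y))$, $B=1$ and $\delta=4\sqrt{\eta\Lambda}$. The mean of $U$ is $G(w,y)$ by Lemma 8(1). The resulting bound is $8\sqrt{\eta\Lambda}+\sqrt{\eta\Lambda}$. ∎

### B.2 Proof of Theorem 5

Step 2 uses Lemma 6 with $A((x',j),x,y)=a_{x,j}\mathbf 1[x=x']$ and $c_x=2a_{x,1}$. Step 3 uses the table $A'$ obtained by setting the row $z_1(y)$ to zero. The shortfalls

$$r_1=v^{(1)}-v_{z_1},\qquad r_2=\max_zv'_z-v'_{z_2}$$

each have $\mathbb E_y$-mean at most $2\alpha\eta$.

Step 4 uses Lemma 9 with $\phi=A(z_1(y),x,y)$ and then with $\phi=A'(z_2(y),x,y)$. Both are at most $a_{x,1}$. The absolute measurement errors $e_1,e_2$ each have $\mathbb E_y$-mean at most $3\eta(\alpha+\Lambda)$. One repetition makes $2+2\lceil\eta^{-2}\rceil$ calls.

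Put $\hat\gamma=(\hat\nu_1-\hat\nu_2)_+$ and

$$U=\frac{\gamma\,g(w,x^*)}{\kappa},\qquad\widehat U=\frac{\hat\gamma\,g(w,x_1)}{\kappa}.$$

Both lie in $[0,\Lambda/\kappa]$, and $\mathbb E_\omega U=G(w,y)$ by Lemma 8(1) and (3). We claim that

$$\kappa\max_w|\widehat U-U|\le r_1+r_2+e_1+e_2.\tag{3}$$

If $z_1=(x^*,1)$, then $v_{z_1}=v^{(1)}$ and $v'_{z_2}=v^{(2)}-r_2$. So $x_1=x^*$ and $|\hat\gamma-\gamma|\le r_2+e_1+e_2$.

If $z_1\ne(x^*,1)$, both margins are small. On one hand, $v_{z_1}\le v^{(2)}$, so $\gamma\le r_1$. On the other hand, $v'_{z_2}=v^{(1)}-r_2\ge v_{z_1}-r_2$, so $\hat\gamma\le r_2+e_1+e_2$. This proves (3).

The $\mathbb E_y$-mean of the right side of (3) is at most $\eta(10\alpha+6\Lambda)$. Use this on $\mathcal G$, and use the trivial bound $\Lambda$ for the left side on $\mathcal G^c$. By Lemma 8(4), Lemma 7 applies with $\delta=17\eta\Lambda/\kappa$ and $B=\Lambda/\kappa$. It gives

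$$V_g-\mathbb EV(f)\le\frac{35\,\eta\Lambda}{\kappa}\le\frac{96\,\eta\Lambda}{\ln\Lambda}.\qquad∎$$

## Appendix C. Proofs for the lower bounds

In C.1–C.3 we use the setting of Section 5. Products of vectors are entrywise. We write $\sigma$ for the sign vector of a uniformly random polynomial of degree less than $k$, and $\tilde\sigma$ for a vector of independent uniform signs.

### C.1 The effect of the hidden signs at one observable

For a stochastic matrix $Q(z\mid x)$ and $v\in\mathbb R^{\mathcal X}$, let

$$F(v)=\max_z\sum_xQ(z\mid x)v_x.$$

This function is subadditive and positively homogeneous, and $F(v)\le\|v\|_1$. For $v\ge0$ define

$$D(v)=\mathbb EF(v+\varepsilon v\sigma)-F(v),\qquad\widetilde D(v)=\mathbb EF(v+\varepsilon v\tilde\sigma)-F(v).$$

Let $\operatorname{tail}_j(v)$ be the Euclidean norm of $v$ after its $j$ largest entries are deleted.

**Lemma 10.** *For every $Q$, every $v\ge0$ and every secret $x_0$:*

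1. $D(v)\le\varepsilon\|v\|_2$.
2. $D(v)\le\varepsilon\sum_{x\ne x_0}v_x$.
3. $D(v)\le\widetilde D(v)+\varepsilon\operatorname{tail}_k(v)$.

*Proof.* By pairwise independence, every vector $a$ satisfies

$$\mathbb EF(a\sigma)\le\Big(\sum_z\mathbb E\Big(\sum_xQ(z\mid x)a_x\sigma_x\Big)^2\Big)^{1/2}=\Big(\sum_{z,x}Q(z\mid x)^2a_x^2\Big)^{1/2}\le\|a\|_2.\tag{4}$$

Subadditivity now gives (1).

For (2), write the $x$-th entry of $v+\varepsilon v\sigma$ as $(1+\varepsilon\sigma_{x_0})v_x+\varepsilon v_x(\sigma_x-\sigma_{x_0})$. Then

$$F(v+\varepsilon v\sigma)\le(1+\varepsilon\sigma_{x_0})F(v)+\varepsilon\sum_xv_x|\sigma_x-\sigma_{x_0}|.$$

Take means, using $\mathbb E|\sigma_x-\sigma_{x_0}|=1$ for $x\ne x_0$.

For (3), split $v=v'+v''$, where $v'$ keeps the $k$ largest entries. By subadditivity and (4),

$$\mathbb EF(v+\varepsilon v\sigma)\le\mathbb EF(v+\varepsilon v'\sigma)+\varepsilon\|v''\|_2.$$

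By $k$-wise independence, the first term on the right equals $\mathbb EF(v+\varepsilon v'\tilde\sigma)$. Jensen's inequality over the remaining signs bounds it by $\mathbb EF(v+\varepsilon v\tilde\sigma)$. ∎

### C.2 Averaging over scales

Let $\xi$ follow (2), let $\tau$ be any distribution on $\mathcal X$, and put $v=\tau\xi$. For $t>0$ we have $\mathbb P(\xi_x>t)\le2/(Lt)$ and $\mathbb E[\xi_x^2\mathbf 1[\xi_x\le t]]\le t/L$. Rescaling by $\tau_x$ and summing over $x$ gives

$$\sum_x\mathbb P(v_x>t)\le\frac2{Lt},\qquad\sum_x\mathbb E\big[v_x^2\mathbf 1[v_x\le t]\big]\le\frac tL.\tag{5}$$

The right-hand sides do not depend on $\tau$.

**Lemma 11.** *For every $j\ge1$, $\mathbb E\operatorname{tail}_j(v)\le16/(L\sqrt j)$.*

*Proof.* Let $M_t$ count the entries of $v$ that exceed $t$. By independence and (5),

$$\mathbb P(M_t>j)\le\frac{\mathbb E[M_t(M_t-1)]}{j^2}\le\Big(\frac2{Ltj}\Big)^2.$$

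If $M_t\le j$, then $\operatorname{tail}_j(v)^2\le\sum_xv_x^2\mathbf 1[v_x\le t]$. Take $t=\theta^{2/3}/(Lj)$. Markov's inequality and (5) give

$$\mathbb P\Big(\operatorname{tail}_j(v)>\frac{\theta}{L\sqrt j}\Big)\le4\theta^{-4/3}+\theta^{-4/3}.$$

Finally, $1+\int_1^\infty5\theta^{-4/3}\,d\theta=16$. ∎

**Lemma 12 (General pre-processing).** *Even if $Q$ depends arbitrarily on $\xi$,*

$$\mathbb E_\xi D(v)\le\varepsilon\,\frac{17+2\ln(L+1)}L.$$

*Proof.* Let $S_{-x}=\sum_{x'\ne x}v_{x'}$, and let $x_0$ index a largest entry of $v$. By Lemma 10(1) and (2),

$$\frac{D(v)}\varepsilon\le\operatorname{tail}_1(v)+\min\{v_{x_0},S_{-x_0}\}
\le\operatorname{tail}_1(v)+\frac1L+\sum_x\min\big\{(v_x-1/L)_+,\,S_{-x}\big\}.$$

The right side does not involve $Q$. For each fixed $x$, the sum $S_{-x}$ is independent of $v_x$ and has mean at most one. By Jensen's inequality and (5), the last sum has mean at most

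$$\sum_x\mathbb E\min\{(v_x-1/L)_+,1\}=\int_{1/L}^{1+1/L}\sum_x\mathbb P(v_x>t)\,dt\le\frac{2\ln(L+1)}L.$$

Lemma 11 bounds the mean of $\operatorname{tail}_1(v)$ by $16/L$. ∎

**Lemma 13 (Channel pre-processing).** *Suppose $Q$ does not depend on $\xi$, $1/J\le\varepsilon\le1/2$ and $k\ge\varepsilon^{-2}$. Then $\mathbb E_\xi D(v)\le18\varepsilon^2/L$.*

*Proof.* By Lemmas 10(3) and 11, it suffices to show $\mathbb E_\xi\widetilde D(v)\le2\varepsilon^2/L$. Put $\xi'_x=\xi_x(1+\varepsilon\tilde\sigma_x)$, which has the same mean as $\xi_x$. For every real $t$,

$$\mathbb E(\xi'_x-t)_+-\mathbb E(\xi_x-t)_+=\frac12\,\mathbb E\big(\varepsilon\xi_x-|\xi_x-t|\big)_+.$$

Only integer values $j>J$ of $\xi_x$ with $t/(1+\varepsilon)<j<t/(1-\varepsilon)$ contribute, each at most $\varepsilon/(2Lj)$. The difference is therefore at most

$$\frac{\varepsilon}{2L}\Big(\frac1J+\ln\frac{1+\varepsilon}{1-\varepsilon}\Big)\le\frac{\varepsilon}{2L}(\varepsilon+3\varepsilon)=\frac{2\varepsilon^2}L.\tag{6}$$

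Now replace $\xi_x$ by $\xi'_x$ in $F(\tau\xi)$, one coordinate at a time. The other coordinates are independent of $(\xi_x,\xi'_x)$, so we may condition on them. As a function of the $x$-th variable, $F(\tau\xi)$ is a maximum of finitely many affine functions with slopes in $[0,\tau_x]$. It is thus an affine function plus a sum $\sum_i\lambda_i(\,\cdot-t_i)_+$, with $\lambda_i\ge0$ and $\sum_i\lambda_i\le\tau_x$.

By (6), this replacement raises the mean by at most $2\tau_x\varepsilon^2/L$. Sum over $x$. ∎

### C.3 Indistinguishability

For a pre-processing $(\tau,Q)$ and $y=(\xi,u,b)$, let $F_y$ and $D_y$ be the functions of C.1 for the matrix $Q(\cdot\mid\cdot,y)$.

**Lemma 14.** *Suppose that $V_g(\pi,C^0)\le1/2+\varepsilon/4$. Suppose also that, for every $N$, every allowed pre-processing satisfies*

$$\mathbb E_\xi D_{(\xi,u,b)}(\tau\xi)\le\eta/4\qquad\text{for all }u,b.\tag{7}$$

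*Then every reduction that uses only allowed pre-processings has error at least $\varepsilon/16$.*

*Proof.* Given the budgets $T$ and $m$, choose $N$ so large that

$$m/N\le\eta/4,\qquad m^2/N+Te^{-N\eta^2/8}\le1/2.$$

For a call $(\tau,Q)$, let $h^0(y)$ maximize $\sum_xQ(z\mid x,y)\tau_x\xi_x$ over $z$, with a fixed rule for ties. This is an exact Bayes classifier under $C^0$, and it does not depend on $s$.

Under $C^s$ its excess error is $N^{-1}\sum_u\rho_u(s_u)$. Here, with $v=\tau\xi$,

$$\rho_u(w)=\frac12\sum_{b=\pm1}\mathbb E_\xi\Big[F_y(v+\varepsilon bv\sigma^w)-\sum_xQ(h^0(y)\mid x,y)\,v_x(1+\varepsilon b\sigma^w_x)\Big].$$

The bracket is nonnegative, and the bound $F_y\le\|\cdot\|_1$ gives $\rho_u(w)\le1$. Averaging the bracket over all polynomials $w$ gives $D_y(v)$. So by (7) the mean of $\rho_u$ over all polynomials is at most $\eta/4$. Since $\mathcal W$ contains at least half of them, its mean over $\mathcal W$ is at most $\eta/2$.

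Consider three experiments.

- **I.** The channel is $C^0$, and each call is answered by $h^0$.
- **II.** The channel is $C^s$ with $s$ uniform in $\mathcal W^N$, and each call is answered by $h^0$.
- **III.** As in II, except that an exact Bayes classifier is returned whenever $h^0$ has excess error above $\eta$.

Experiments I and III use valid $\eta$-learners.

In II, condition on the reduction's coins and on everything it has seen. The values $s_u$ at tags that have not occurred in a direct run are still independent and uniform.

A direct run on $x$ draws $\xi$ with probability $\mu(\xi)\xi_x$ and an independent uniform tag, in both I and II. If the tag is new, then $b$ is uniform in both, by the symmetry of $\mathcal W$. Hence I and II can be coupled to agree until a tag repeats, which has probability at most $m^2/N$.

At any call in II, the tags already seen contribute at most $m/N\le\eta/4$ to the excess error of $h^0$. The contribution of the other tags has conditional mean at most $\eta/2$ and variance proxy $1/(4N)$. So the excess error exceeds $\eta$ with conditional probability at most $e^{-N\eta^2/8}$. Thus II and III agree except with probability at most $Te^{-N\eta^2/8}$.

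The outputs of I and III can therefore be coupled to coincide with probability at least $1/2$. By (1) and the hypothesis, the true vulnerabilities differ by at least $\varepsilon/4$ for every $s$. The two expected errors sum to at least $\varepsilon/8$. Hence the expected error is at least $\varepsilon/16$ on $C^0$ or on some $C^s$. ∎

### C.4 Proof of Theorem 1

*Reduction to Section 5.* Let $n$ be the power of two with $n\le e^{H_\infty}<2n$. Every secret has mass at most $1/n$. Put the secrets one by one into the lightest of $n$ buckets. At the end every bucket is nonempty and has mass at most $2/n$.

We use only channels and gain functions that depend on the secret through its bucket. For these, a pre-processing $(\tau,Q)$ produces the same distribution as a pre-processing on buckets: sum $\tau$ within each bucket, and average $Q$ with weights proportional to $\tau$. This preserves both the channel and the passive property. We may therefore take the buckets as the secrets.

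*Passive reductions.* Take $\xi_x\equiv1$, $k=2$ and $\varepsilon=1$. By (1), $V_g(\pi,C^0)\le1/2+1/\sqrt n\le3/4$ for large $H_0$. By Lemma 10(1),

$$D_y(\pi)\le\|\pi\|_2\le\sqrt{2/n}\le2e^{-H_\infty/2}\le\eta/4.$$

Lemma 14 gives error at least $1/16$.

*Channel and general reductions.* Use (2) with $J=\lceil e^{H_\infty/10}\rceil$. Then $n=\Theta(J^{10})$, $L=\Theta(H_\infty)$ and $\eta\ge1/J$. For channel reductions take

$$\varepsilon=\min\Big\{\frac12,\sqrt{\frac{\eta L}{72}}\Big\},\qquad k=\lceil\varepsilon^{-2}\rceil.$$

For general reductions take

$$\varepsilon=\min\Big\{1,\frac{\eta L}{68+8\ln(L+1)}\Big\},\qquad k=2.$$

If $H_0$ is large, then in both cases $\varepsilon\ge1/J$ and $2\le k\le J^2\le n$. Condition (7) follows from Lemma 13 in the first case and from Lemma 12 in the second.

It remains to bound $V_g(\pi,C^0)$. For $w\in\mathcal W$, the variable $\sum_x\pi_x\xi_x\sigma^w_x$ has mean at most $2/\sqrt n$. Its variance proxy is $J^4\sum_x\pi_x^2/4\le J^4/(2n)$. Since $|\mathcal W|\le n^k$, equation (1) gives

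$$V_g(\pi,C^0)-\frac12\le\frac1{\sqrt n}+\frac{J^2}2\sqrt{\frac{k\ln n}n}=O\Big(\frac{\sqrt{\ln J}}{J^2}\Big).$$

For large $H_0$ this is at most $1/(4J)\le\varepsilon/4$. Lemma 14 gives error at least $\varepsilon/16$. Since $L=\Theta(H_\infty)$, both bounds follow. ∎

### C.5 Proof of Theorem 3

Let $\sigma^w_x$ be $1$ for $x\in w$ and $-1$ otherwise. Take $\mathcal Y=\{1,\dots,N\}\times\{\pm1\}$, draw $s$ uniformly from $\mathcal W^N$, and set

$$C^s_{x,(u,b)}=\frac{1+b\,\sigma_x^{s_u}}{2N}.$$

Every posterior is supported on $n/2$ secrets, so $V_g=1$.

For a call $(\tau,Q)$, say that $z$ is *heavy* at $y$ if $\sum_x\tau_xQ(z\mid x,y)\ge\eta/2$. At most $2/\eta$ labels are heavy at $y$, and they do not depend on $s$. Let the learner return the best heavy label at each $y$, or a fixed label if none is heavy. A label that is not heavy has $P(z,y)\le\eta/(2N)$. There are $2N$ observables, so this is an $\eta$-learner.

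Fix the coins of the reduction. Each call has at most $(2/\eta)^{2N}$ possible answers, and each direct run has at most $2N$ outcomes. The output therefore lies in a set of at most $(2/\eta)^{2NT}(2N)^m$ strategies, and this set does not depend on $s$.

For a fixed strategy $f$,

$$V(f)-\frac12=\frac1{2Nn}\sum_u\sum_{b=\pm1}b\sum_{x\in f(u,b)}\sigma_x^{s_u}.$$

Each innermost sum is centred and consists of $n/2$ signs drawn without replacement, so it has proxy $n/2$. The term for each $u$ then has proxy $2n$, and these terms are independent. So $V(f)$ has proxy $1/(2Nn)$. Bounding the gain of the output by the maximum over all possible outputs gives

$$\mathbb EV(f)\le\frac12+\sqrt{\frac{2T\ln(2/\eta)}n+\frac{m\ln(2N)}{Nn}}.$$

This bound does not depend on the coins, so it also holds after averaging over them. By hypothesis the left side is then at least $3/4$. Letting $N\to\infty$ yields $2T\ln(2/\eta)/n\ge1/16$. ∎
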